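# Near-Optimal Diversity for the Diverse Near Neighbor Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the $k$-diverse near neighbor problem, a query must be answered by $k$ nearby data points whose smallest pairwise distance is as large as possible. For $n$ points in Hamming space and distance approximation $c$, Abbar, Amer-Yahia, Indyk, Mahabadi and Varadarajan approximated the diversity within a factor of 6, with query time about $n^{1/c}$ and space about $n^{1+1/c}$.

We lower the diversity factor to $2+\varepsilon$ for every $c\ge2$, and below $2.62$ for every $c>1$. At the same time, the exponent $1/c$ drops to $1/(2c-1)+\varepsilon$, and the query time remains polynomial in $k$. Any factor below 2 is NP-hard to achieve, and data-dependent hashing needs the exponent $1/(2c-1)$ even to report one neighbor.

**Keywords:** Near Neighbor, Diversity, Data-dependent Hashing, Nets

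## 1. INTRODUCTION

The points closest to a query are often near-copies of one another, and a list of near-copies tells the user little. The *$k$-diverse near neighbor problem* [1] therefore asks for $k$ data points within distance $r$ of the query that maximize the minimum pairwise distance, called their *diversity*. An approximate answer may use points at distance up to $cr$ and may lose a factor $\alpha$ in diversity.

Once the near points have been listed, a greedy algorithm achieves $\alpha=2$ [10, 15]. There may be $\Omega(n)$ such points, however. Abbar et al. [1] avoid listing them by keeping a coreset in each bucket of a locality-sensitive hash table. The coresets lose a further factor of 3, which gives $\alpha=6$. We show that for $c\ge 2$ essentially none of this loss is necessary, and that most of it can be removed for every $c>1$.

**Our results.** Throughout, $c$ and $\varepsilon$ are constants and $\tilde O$ hides factors polylogarithmic in $nd$.

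**THEOREM 1.** *Let $c>1$, $\varepsilon>0$, and*

$$\alpha(c)=\begin{cases}2 & \text{if } c\ge 2,\\ \min\left\{\frac{2}{c-1},\ 2+\sqrt2\left(1-\frac1c\right)\right\} & \text{if } 1<c<2.\end{cases}$$

*The $k$-diverse near neighbor problem in $\{0,1\}^d$ can be solved with distance factor $c$, diversity factor $\alpha(c)+\varepsilon$, polynomial preprocessing time,*

$$\text{space } \tilde O\big(n^{1+\frac1{2c-1}+\varepsilon}+nd\big)\quad\text{and query time } \tilde O\big(d\cdot\mathrm{poly}(k)\cdot n^{\frac1{2c-1}+\varepsilon}\big).$$

Considering $c\le1.77$ and $c\ge 1.77$ separately shows that $\alpha(c)<2.62$ for all $c$. Also $\alpha(c)\to2$ as $c\to1$. The theorem combines Algorithms B and C of Table 1. Algorithm A is a simple subroutine of both, and its query time is sublinear in $k$.

| | Abbar et al. [1] | Algorithm A | Algorithm B | Algorithm C |
|---|---|---|---|---|
| Distance factor | $c>1$ | $c>2$ | $c>1$ | $c>1$ |
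| Diversity factor | $6$ | $2+\varepsilon$ | $\max\{2,\frac2{c-1}\}+\varepsilon$ | $2+\sqrt2\beta+\varepsilon$ |
| Exponent $\mu$ | $\frac1c$ | $\frac1{2c-3}+\varepsilon$ | $\frac1{2c-1}+\varepsilon$ | $\frac{1-\beta}{1+\beta}+\varepsilon$ |
| Query time | $\tilde O(dk^2n^\mu)$ | $\tilde O(dk^{1-\mu}n^\mu)$ | $\tilde O(d\,\mathrm{poly}(k)n^\mu)$ | $\tilde O(d\,\mathrm{poly}(k)n^\mu)$ |

*Table 1: All four structures use space $\tilde O(n^{1+\mu}+nd)$. In Algorithm C, $\beta$ is any constant in $(0,1-1/c]$.*

With a small $\beta$, Algorithm C gives diversity factor $2+\varepsilon$ for **every** $c>1$, with subquadratic space and query time sublinear in $n$. Factors below 2 are NP-hard in general metrics [15], and Appendix B verifies this for Hamming space.

The results have two limitations. For $1<c<2$ we do not reach the factor $2+\varepsilon$ and the exponent $1/(2c-1)+\varepsilon$ simultaneously. Also, the degree of $\mathrm{poly}(k)$ is a large constant depending on $c$, $\varepsilon$ and $\beta$. So Theorem 1 improves on the query time of [1] only for $k$ up to a small power of $n$. For $c>3$, Algorithm A improves the diversity factor, the exponent and the dependence on $k$ together, for all $k$.

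### 1.1 Past work

**Near neighbor.** Locality-sensitive hashing (LSH) gives the exponent $1/c$ in Hamming space [14]. Data-dependent hashing [4] lowers it to $1/(2c-1)$ [7], which is optimal in that framework [8]. We borrow three tools from this work: a first round of LSH that bounds the diameter [4], the decomposition into dense caps and a pseudorandom remainder [7], and trees of Gaussian filters [6]. A regularity approach was recently applied to furthest neighbor search in Hamming space [5].

**Diversity.** Indyk et al. [13] abstracted the method of [1] as *composable coresets*. For our objective these lose a factor of 3, which is tight in general metrics [2]. That factor assumes an exact solution of the NP-hard problem on the merged coresets. With greedy post-processing, a factor of 4 is known in the distributed setting [11]. Transferring these guarantees to hash buckets would thus give 4, or 3 with exhaustive search. Theorem 1 is below both.

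Anand et al. [3] gave graph-based structures whose cost is exponential in the doubling dimension. Chen et al. [9] report $k$ near neighbors of distinct *colors* in time about $dk^{1-1/c}n^{1/c}$ in Hamming space. They also speed up the greedy selection step for max-min diversity, keeping a constant factor. Algorithm A uses their idea of sampling colors. We know of no earlier high-dimensional structure that has a factor below 4, subquadratic space, and query time sublinear in $n$ and polynomial in $k$.

### 1.2 Our techniques

As in the threshold method for bottleneck problems [12], fix a target diversity $\tau$ and a maximal $\tau$-separated subset of the data, called a *net*. Points at distance at least $2\tau$ have different representatives in the net. Algorithm A finds near points and returns their representatives. This costs an additive $\tau$ in distance, *on top of* the approximation made by the search.

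The representatives of the truly near points are within $r+\tau\le 2r$ of the query. To find them, we would like each hash bucket to have few representatives. An ordinary net need not have this property. Algorithm B instead builds a net whose elements are pseudorandom sets, which we call *clouds*. If two clouds are close, then almost every point of one is close to the other. Hence few net elements cover a whole bucket. Actual points are drawn from the selected clouds only at the end of the query.

For $c<2$, the net elements may be too far from the query, so Algorithm C builds its net at query time. When a cloud is blocked by one chosen earlier, the search turns *away from the blocker* instead of toward the query. One filter tree supports both moves. Handling the clouds in order of decreasing radius limits the extra loss to $\sqrt2\beta$.

## 2. PROBLEM DEFINITION

Let $P\subseteq\{0,1\}^d$ have $n$ points, let $dist$ be the Hamming distance, and let $B(q,r)$ be the closed ball. Assume $2\le k\le n$ and $1\le r\le d$.

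*Definition 1.* The **diversity** $div(S)$ is the smallest distance between two members of $S$. We write $div_k(S)$ for the largest diversity of $k$ points of $S$. As in [1], points may be repeated, in which case the diversity is 0.

*Definition 2.* A data structure has **distance factor** $c$ and **diversity factor** $\alpha$ if the following holds for each fixed $q$ with $P\cap B(q,r)\neq\emptyset$. With probability at least $0.9$, it returns $k$ points of $P\cap B(q,cr)$ with diversity at least $D/\alpha$, where $D=div_k(P\cap B(q,r))$.

We fix $k$ *optimal points* that attain $D$. Note that $D\le2r$. We work in the real RAM model with Gaussian samples, and query times are expectations.

We may assume $\varepsilon<\min\{0.1,(c-1)/4\}$. An error term $O(\varepsilon)$ has a constant depending only on $c$, so it can be replaced by $\varepsilon$ after rescaling. All other hidden constants may also depend on $\varepsilon$ and $\beta$.

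## 3. PRELIMINARIES

### 3.1 Near neighbors and threshold tests

**LEMMA 1** ([7, Theorem 1.1 and Section 1.3]). *Fix $c_0>1$ and $\mu>1/(2c_0-1)$. Any $m$ points of $\{0,1\}^d$ can be preprocessed in polynomial time into a structure with space $O(m^{1+\mu}+md)$ and query time $O(dm^\mu)$. If some point is within $r$ of a fixed query, the structure reports a point within $c_0r$ with probability at least $0.9$.*

*Definition 3.* A **$(\tau,\alpha)$-test** either fails or returns $k$ points of $P\cap B(q,cr)$ with diversity at least $\tau$. If $D\ge\alpha\tau$, it must succeed with probability at least $0.9$.

**LEMMA 2.** *For $\alpha\ge2$, diversity factor $(1+\varepsilon)\alpha$ can be obtained from one structure of Lemma 1 and $O(\log 2d)$ many $(\tau,\alpha)$-tests, all with $\tau\le r$.*

PROOF. Run the tests for all $\tau=(1+\varepsilon)^i/\alpha\le 2r/\alpha$ with $i\ge0$, and return the most diverse answer. If $D\ge1$, one of these values satisfies $D/(1+\varepsilon)<\alpha\tau\le D$. If all tests fail, return $k$ copies of a point found by Lemma 1 with $c_0=c$. This covers the case $D=0$. □

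### 3.2 Clouds

Except in Section 4 and Appendix B, we divide all vectors by $\sqrt r$ and all distances by $r$. Then $r=1$, and $dist(x,y)=\|x-y\|^2$ for points of the cube, where $\|\cdot\|$ is the Euclidean norm.

Let $c'=c-\varepsilon$ and $\beta^*=1-(1+\varepsilon)/c'$. Fix $\beta\in(0,\beta^*]$ and put $\rho=(1-\beta)/(1+\beta)$. Then $\rho\ge 1/(2c-1)$, and $\beta=\beta^*$ gives $\rho=1/(2c-1)+O(\varepsilon)$. Define the constants

$$M=\frac4\varepsilon,\quad R_0=\frac{\beta\sqrt\varepsilon}3,\quad \delta=\frac{\varepsilon R_0^2}{100c},\quad \xi=\frac{\delta^2}2,\quad \gamma=\frac{\xi^2}M,\quad J=\Big\lfloor \frac M\gamma\Big\rfloor,\quad H=\Big\lceil \frac J\varepsilon\Big\rceil .$$

Note that $\delta\le\varepsilon^2/(900c)$. Finally, let $T=n^{1/H}$ and $K=4\max\{T,k\}$.

*Definition 4.* A **cell** of **rank** $j\in\{0,\dots,J\}$ is a triple $v=(S,z,R)$ with $\emptyset\ne S\subseteq P$, $z\in\mathbb R^d$, $R^2=M-j\gamma$, and $\|x-z\|\le R$ for all $x\in S$. It is a **cloud** if also

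1. $\|x-z\|^2\ge R^2-\delta$ for all $x\in S$, and
2. for every unit vector $u$, at most $|S|/K$ points $x\in S$ have $\langle u,x-z\rangle>\delta$.

We write $S_v,z_v,R_v$ for the components of $v$. The next procedure is a version of the decomposition in [7].

**Algorithm 1** Split$(S,z,R)$
```
1: I ← {x ∈ S : ‖x−z‖² < R²−δ};  S ← S \ I
2: if I ≠ ∅ then Split(I, z, √(R²−γ))
3: while some x ∈ S has |C_x| > ξ|S|/(MK),
         where C_x = {y ∈ S : ⟨x−z, y−z⟩ > ξ}, do
4:     Split(C_x, z + (ξ/M)(x−z), √(R²−γ));  S ← S \ C_x
5: if S ≠ ∅ then output (S, z, R)
```

**LEMMA 3.** *Split partitions a cell of rank $j$ into clouds of rank at least $j$, in polynomial time. At most $\Lambda^i$ of them have rank $j+i$, where $\Lambda=O(K\log n)$.*

PROOF. Each recursive call receives a cell of rank $j+1$. In line 2 this holds because $\gamma\le\delta$. In line 4, the squared distance from $y\in C_x$ to the new center is at most $R^2-2\xi^2/M+\xi^2/M=R^2-\gamma$. Each iteration removes more than a $\xi/(MK)$ fraction of $S$, so one call makes $O(K\log n)$ recursive calls. This gives the count. The calls at each of the $O(1)$ depths receive disjoint sets, which gives the time bound.

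The triple in line 5 has property 1 because of line 1. For property 2, suppose that $G=\{x\in S:\langle u,x-z\rangle>\delta\}$ is nonempty. The mean of $x-z$ over $G$ has norm greater than $\delta$. Since the loop has ended,

$$2\xi<\frac1{|G|^2}\sum_{x,y\in G}\langle x-z,y-z\rangle\le \xi+\frac{M}{|G|}\cdot\frac{\xi|S|}{MK}.$$

Hence $|G|<|S|/K$. □

By the choice of $H$, we have $\Lambda^J=\tilde O(k^Jn^\varepsilon)$.

*Definition 5.* For a vector $p$ and clouds $v,w$, let

$$\Delta(p,v)=\|p-z_v\|^2+R_v^2,\qquad \Delta(v,w)=\|z_v-z_w\|^2+R_v^2+R_w^2 .$$

In particular, $\Delta(v,v)=2R_v^2$. A cloud $v$ is **near** if $\Delta(q,v)\le c'$, and **far** otherwise.

Call $x\in S_v$ *typical for $p$* if $|\langle x-z_v,p-z_v\rangle|\le\delta\|p-z_v\|$. By property 2, all but a $2/K$ fraction of $S_v$ is typical for $p$. For typical $x$, expanding the square and using property 1 gives

$$\big|\,\|p-x\|^2-\Delta(p,v)\big|\le\delta+2\delta\|p-z_v\|\le\delta\,(2+\Delta(p,v)).\tag{1}$$

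Similarly, for every $x\in S_v$ and every cloud $w$,

$$\Delta(x,w)\le\Delta(v,w)+2\langle x-z_v,\ z_v-z_w\rangle.\tag{2}$$

**LEMMA 4.** *Let $a,b$ be points of the cube, let $w$ be a cloud, and suppose $\Delta(a,w)\le s\le4$.*

*(a) If $\Delta(b,w)\le s$, then $dist(a,b)\le2s+12\delta$.*

*(b) If $dist(a,b)\le1$, then $\Delta(b,w)\le1+s+14\delta$.*

PROOF. Since $K\ge8$, some $x\in S_w$ is typical for both $a$ and $b$. By (1), $dist(a,x)\le s+6\delta$. In case (a), the same bound holds for $b$, and the triangle inequality for the Hamming distance gives the claim. In case (b), $dist(b,x)\le1+s+6\delta$, so (1) gives $(1-\delta)\Delta(b,w)\le1+s+8\delta$. This implies first that $\Delta(b,w)\le6$, and then the claim. □

For a threshold $\tau\in[\varepsilon,1]$, we always write $\sigma=\tau+8\delta$, so that $\sigma\le2$. A cloud $v$ is **wide** if $2R_v^2\ge\sigma$, and **narrow** otherwise.

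**LEMMA 5** (Rounding). *Let $v_1,\dots,v_k$ be near clouds, not necessarily distinct, with $\Delta(v_i,v_j)\ge\sigma$ for $i\ne j$. In expected time $O(k^2d)$ one can find $k$ points of $P\cap B(q,c)$ with diversity at least $\tau$.*

PROOF. For $i=1,\dots,k$, sample $x_i\in S_{v_i}$ until it is typical for all of

$$q,\ x_1,\dots,x_{i-1},\ z_{v_{i+1}},\dots,z_{v_k}.$$

A sample succeeds with probability at least $1-2k/K\ge1/2$. By (1), $dist(q,x_i)\le c'+\delta(2+c)\le c$. For $i<j$, two applications of (1) give

$$\Delta(x_i,v_j)=\|x_i-z_{v_j}\|^2+R_{v_j}^2\ge(1-\delta)\Delta(v_i,v_j)-2\delta,$$

$$dist(x_i,x_j)\ge(1-\delta)\Delta(x_i,v_j)-2\delta\ge(1-\delta)^2\sigma-4\delta\ge\tau.\qquad\square$$

In particular, the lemma applies to $k$ copies of one cloud that is near and wide.

### 3.3 The filter tree

We use $L=\lceil2n^\varepsilon\ln(100k)\rceil$ independent hash functions. Each restricts a point to a random set of coordinates. Coordinates are included independently, at the rate for which two points at scaled distance $s$ collide with probability $n^{-\varepsilon s}$. Buckets of scaled Hamming diameter greater than $M$ are discarded. For each remaining bucket $S$, pick any $z\in S$. The clouds of Split$(S,z,\sqrt M)$ have *level* 0.

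A cloud of rank $j$ and level $h$ has *class* $(j,h)$. For each class we independently draw $N$ standard Gaussian vectors $g_1,\dots,g_N$, where $N=\tilde O(T^{(1+\rho)(1+\varepsilon)^3})$ is specified in Appendix A. Let $(S,z,R)$ be a cloud of that class with $|S|\ge K$. Let $S^i$ consist of its $\lfloor|S|/T\rfloor$ points with the largest *scores* $\langle g_i,x-z\rangle$. The clouds of Split$(S^i,z,R)$ are its *$i$-children*, and they have level $h+1$. A cloud of level $h$ has at most $n/T^h$ points, so only clouds of level below $H$ have children.

A **search** first activates the level-0 clouds in the buckets of $q$. It then handles the active clouds in lexicographic order of class, and within a class in order of activation. At each cloud it either *stops* or *moves* in a unit direction $u$. Moving activates the $i$-children for all $i$ with

$$\langle g_i,u\rangle\ge t:=\sqrt{2\ln(16T)}.$$

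The decision may depend in any way on $q$, the current cloud, and the clouds handled before it. Children belong to later classes, so the order is well defined. **The radii of the handled clouds never increase.**

*Definition 6.* The search **follows** a point $o$ at $v$ if $o\in S_v$, $R_v\ge R_0$, and the search moves at $v$ in a direction $u$ with $\langle u,o-z_v\rangle\ge\beta R_v$.

**LEMMA 6.** *(a) The tree can be built in polynomial time. It satisfies $\sum_v|S_v|=\tilde O(n^{1+\rho+O(\varepsilon)})$ and takes space $\tilde O(n^{1+\rho+O(\varepsilon)}+nd)$.*

*(b) In expectation, a search activates $\tilde O(k^Jn^{\rho+O(\varepsilon)})$ clouds. Apart from its decisions, it takes expected time $\tilde O(dk^Jn^{\rho+O(\varepsilon)})$.*

*(c) With probability at least $0.9$, each optimal point $o$ lies in an active cloud at which the search does not follow $o$.*

The proof is in Appendix A. Part (c) says that a point is not lost as long as it is followed.

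To *move along* a vector means to move in its direction, or to stop if the vector is zero. Both of our searches move along $q-z_v$ at every far cloud $v$.

**LEMMA 7.** *At a far cloud $(S,z,R)$, moving along $q-z$ follows every $o\in S\cap B(q,1)$.*

PROOF. Let $\ell=\|q-z\|$ and $\Delta=\ell^2+R^2>c'$. Since $1+\delta\le(1-\beta)c'$,

$$2\langle o-z,q-z\rangle=\|o-z\|^2+\ell^2-\|o-q\|^2\ge\Delta-\delta-1\ge\beta\Delta .$$

Thus $\ell>0$, and $u=(q-z)/\ell$ satisfies $\langle u,o-z\rangle\ge\beta\Delta/(2\ell)\ge\beta R$. Since $\ell\le\sqrt\Delta$, we also get $R\ge\langle u,o-z\rangle\ge\beta\sqrt\Delta/2\ge R_0$. □

## 4. ALGORITHM A

Distances in this section are unscaled. Fix a constant $c_0>1$ and a threshold $\tau$ with $c_0r+\tau\le cr$. Compute a maximal set $Y\subseteq P$ with pairwise distances at least $\tau$. Give each $p\in P$ a *color* $y(p)\in Y$ with $dist(p,y(p))<\tau$.

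We search for distinct colors by random grouping, following [9]. In each of $O(\log k)$ independent rounds, assign every color independently to one of $k$ groups, uniformly at random. For each group, build the structure of Lemma 1 on the points with those colors.

A query asks all the structures and collects the colors of the reported points that lie in $B(q,c_0r)$. If it has $k$ distinct colors, it returns those $k$ members of $Y$. Otherwise it fails.

### 4.1 Analysis

**LEMMA 8.** *For any fixed $\mu\in(\frac1{2c_0-1},1]$, this is a $(\tau,2)$-test with space $\tilde O(n^{1+\mu}+nd)$ and query time $\tilde O(dk^{1-\mu}n^\mu)$.*

PROOF. Any output has diversity at least $\tau$ and lies within $c_0r+\tau\le cr$ of $q$. If the groups of a round contain $n_1,\dots,n_k$ points, then $\sum n_i^{1+\mu}\le n^{1+\mu}$ and, by concavity, $\sum n_i^\mu\le k^{1-\mu}n^\mu$. This gives the space and time bounds.

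Suppose $D\ge2\tau$. Then the optimal points have distinct colors. Consider a round that starts with $k-m$ collected colors, where $m\ge1$. Choose $m$ optimal colors not yet collected, so that $k$ colors are under consideration.

Each chosen color is separated from the other $k-1$ with probability $(1-1/k)^{k-1}\ge1/e$. In that case its group yields a new color with probability at least $0.9$. Different groups yield different colors, so the expected deficit after the round is at most $(1-0.9/e)m\le0.7m$. After $O(\log k)$ rounds the expected deficit is at most $0.1$, and Markov's inequality completes the proof. □

**THEOREM 2.** *For $c>2$, Algorithm A achieves the bounds in Table 1.*

PROOF. Take $c_0=c-1$, which permits every $\tau\le r$, and apply Lemmas 2 and 8. □

With $c_0=c-\varepsilon$, Lemma 8 handles every threshold $\tau<\varepsilon r$ with exponent $1/(2c-1)+O(\varepsilon)$, for every $c>1$. Algorithms B and C use it for these thresholds. It remains to give tests for scaled thresholds $\tau\in[\varepsilon,1]$.

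## 5. ALGORITHM B

Build the filter tree with $\beta=\beta^*$. The preprocessing maintains one global set $W$ of clouds, initially empty. For each narrow cloud $v$ of the tree, in any order, it calls Cover$(v)$ and stores the clouds reported during that call as a list $W(v)$.

**Algorithm 2** Cover$(v)$
```
1: if no w ∈ W has Δ(v,w) < σ then add v to W
2: choose w ∈ W with Δ(v,w) < σ and report it
3: E ← {x ∈ S_v : Δ(x,w) > σ + 3δ}
4: if E ≠ ∅ then call Cover on each cloud of Split(E, z_v, R_v)
```

Split never increases a radius, so Cover only receives narrow clouds. These satisfy $\Delta(v,v)<\sigma$, so the choice in line 2 is always possible.

**Algorithm 3** Query Processing
```
1: search the tree: at a far cloud v move along q − z_v;
   at a near cloud stop
2: if some active near cloud is wide then
3:     round k copies of it (Lemma 5) and return the result
4: U ← the union of W(v) over all active near clouds v
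5: if U has k distinct near members then
6:     round them and return the result
7: fail
```

### 5.1 Analysis

**LEMMA 9.** *Distinct $w,w'\in W$ satisfy $\Delta(w,w')\ge\sigma$. For every narrow cloud $v$ of the tree:*

*(a) each $x\in S_v$ has $\Delta(x,w)\le\sigma+3\delta$ for some $w\in W(v)$;*

*(b) $|W(v)|=O(\Lambda^J)$;*

*(c) the clouds visited by Cover$(v)$ have total size at most $2|S_v|$.*

PROOF. Line 1 enforces the separation. Consider one call on a cloud $(S,z,R)$, and let $w$ be the cloud it reports. We have $\|z-z_w\|<\sqrt\sigma<3/2$. By (2), each $x\in E$ satisfies

$$\langle x-z,\ z-z_w\rangle>3\delta/2>\delta\|z-z_w\|.$$

If $z=z_w$, then $E$ is empty. Otherwise, property 2 gives $|E|\le|S|/K$.

The total size therefore drops by a factor of at least $K$ at each depth of the recursion. This proves (c) and shows that the depth is at most $H$. Each point is either served by the reported cloud or passed to a recursive call, which proves (a).

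Let $j$ be the rank of $v$. By Lemma 3 and induction on $h$, at most $(J+1)^h\Lambda^i$ calls at depth $h$ have rank $j+i$. Summing over $h\le H$ and $i\le J$ proves (b). □

**THEOREM 3.** *For every $c>1$, Algorithm B achieves diversity factor $\max\{2,\frac2{c-1}\}+\varepsilon$ with the space and query time of Theorem 1.*

PROOF. We show that Algorithm 3 is a $(\tau,\alpha)$-test for

$$\alpha=\max\Big\{2+\varepsilon,\ \frac2{c-1-2\varepsilon}\Big\}=\max\Big\{2,\frac2{c-1}\Big\}+O(\varepsilon).$$

Every output is valid by Lemmas 5 and 9. Suppose $D\ge\alpha\tau$. Since $D\le2$, we have $\tau\le c-1-2\varepsilon$.

The search in line 1 does not consult $W$, so Lemma 6 applies to it. Assume the event of Lemma 6(c). By Lemma 7, each optimal point $o$ lies in an active near cloud. If one of these clouds is wide, the test succeeds. Otherwise, Lemma 9(a) gives for each $o$ a cloud $w_o\in U$ with $\Delta(o,w_o)\le\tau+11\delta$.

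Each $w_o$ is near, because Lemma 4(b) gives

$$\Delta(q,w_o)\le1+\tau+25\delta\le c-\varepsilon .$$

The clouds $w_o$ are also distinct. If two coincided, Lemma 4(a) and $\varepsilon\tau\ge\varepsilon^2>34\delta$ would give

$$D\le2\tau+34\delta<(2+\varepsilon)\tau,$$

a contradiction. Hence the condition in line 5 holds.

By Lemma 9(c), the set $W$ and the lists take space $O(\sum_v|S_v|)$, where centers are stored as in Appendix A. The query spends $O(d\Lambda^J)$ additional time per active cloud, and $O(k^2d)$ on rounding. By Lemma 6, the space is $\tilde O(n^{1+\rho+O(\varepsilon)}+nd)$ and the query time is $\tilde O(dk^{2J}n^{\rho+O(\varepsilon)})$, with $\rho=1/(2c-1)+O(\varepsilon)$. Lemmas 2 and 8 complete the proof. □

## 6. ALGORITHM C

This test stores only the filter tree, built for any $\beta\in(0,\beta^*]$. The query selects a separated family $F$ of near clouds during the search, and uses $F$ to steer the search.

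**Algorithm 4** Query Processing
```
 1: F ← ∅
 2: for each active cloud v, in the order of the search, do
 3:     if v is far then move along q − z_v
 4:     else if v is wide then round k copies of v and return the result
 5:     else
 6:         if no f ∈ F has Δ(v,f) < σ then add v to F
 7:         if |F| = k then round F and return the result
 8:         choose f(v) ∈ F with Δ(v,f(v)) < σ
 9:         move along z_v − z_f(v)
10: fail
```

### 6.1 Analysis

Let $\lambda=1+\beta/\sqrt2$.

**LEMMA 10.** *Suppose line 9 is executed at $v$, and $o\in S_v$ has $\Delta(o,f(v))\ge\lambda\sigma$. Then the search follows $o$ at $v$.*

PROOF. Write $v=(S,z,R)$, $f=f(v)$ and $\ell=\|z-z_f\|$. The cloud $f$ was handled no later than $v$, so $R_f\ge R$. Therefore

$$\sigma>\Delta(v,f)\ge\ell^2+2R^2\ge2\sqrt2\,R\ell.\tag{3}$$

By (2),

$$2\langle o-z,\ z-z_f\rangle\ge\Delta(o,f)-\Delta(v,f)>\beta\sigma/\sqrt2 .$$

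Thus $\ell>0$. By (3), the direction $u=(z-z_f)/\ell$ satisfies

$$\langle u,o-z\rangle>\frac{\beta\sigma}{2\sqrt2\,\ell}\ge\beta R .$$

Since $\ell<\sqrt\sigma$ and $\sigma\ge\varepsilon$, we also get $R\ge\langle u,o-z\rangle>\beta\sqrt\sigma/(2\sqrt2)\ge R_0$. □

**THEOREM 4.** *For every $c>1$ and $\beta\in(0,1-1/c]$, Algorithm C achieves diversity factor $2+\sqrt2\beta+\varepsilon$ with space $\tilde O(n^{1+\mu}+nd)$ and query time $\tilde O(d\,\mathrm{poly}(k)\,n^\mu)$, where $\mu=\frac{1-\beta}{1+\beta}+\varepsilon$.*

PROOF. If $\beta>\beta^*$, replace $\beta$ by $\beta^*$, which changes it by $O(\varepsilon)$. We show that Algorithm 4 is a $(\tau,2\lambda+\varepsilon)$-test. Its outputs are valid by Lemma 5. To apply Lemma 6, regard an early return as a decision to stop at all remaining clouds.

Suppose the event of Lemma 6(c) holds and the test fails. Each optimal point $o$ lies in an active cloud $v_o$ at which it is not followed. By Lemma 7, $v_o$ is near. Since the test did not return, it executed line 9 at $v_o$. Lemma 10 then gives $\Delta(o,f(v_o))<\lambda\sigma\le 4$.

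At the end $|F|<k$, so two optimal points have the same cloud $f(v_o)$. By Lemma 4(a),

$$D\le2\lambda\sigma+12\delta\le2\lambda\tau+40\delta<(2\lambda+\varepsilon)\tau .$$

Hence the test succeeds with probability at least $0.9$ whenever $D\ge(2\lambda+\varepsilon)\tau$.

Each decision takes $O(kd)$ time, and $2\lambda=2+\sqrt2\beta$. Lemmas 2, 6 and 8 give the stated bounds. □

For $\beta=1-1/c$ we have $(1-\beta)/(1+\beta)=1/(2c-1)$. Taking the better of Theorems 3 and 4 therefore proves Theorem 1.

## APPENDIX

## A. PROOF OF LEMMA 6

Let $\kappa=\sqrt{(1+\beta)/2}$, so that $\kappa^{-2}=1+\rho$. Define

$$s_0=\frac{(1+\varepsilon)(t+2)}\kappa,\qquad p_0=\frac14\Pr[\mathcal N(0,1)\ge s_0],\qquad N=\Big\lceil\frac{\ln(100kH)}{p_0}\Big\rceil .$$

For $a\ge0$, the tail $\Pr[\mathcal N(0,1)\ge a]$ lies between $e^{-(a+1)^2/2}/\sqrt{2\pi}$ and $e^{-a^2/2}$. We have $s_0\ge t$ and $(s_0+1)^2\le(1+\rho)(1+\varepsilon)^3t^2+O(1)$. Therefore $T\le N=\tilde O(T^{(1+\rho)(1+\varepsilon)^3})$. In particular,

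$$N=\tilde O(n^{3\varepsilon}),\qquad (N/T)^H=\tilde O(n^{\rho+O(\varepsilon)}).$$

**Claim.** *Let $(S,z,R)$ be a cloud with $R\ge R_0$, let $o\in S$, and let $u$ be a unit vector with $\langle u,o-z\rangle\ge\beta R$. Then $|S|\ge K$. Moreover, for a standard Gaussian vector $g$, with probability at least $p_0$ both $\langle g,u\rangle\ge t$ and $o$ is among the $\lfloor|S|/T\rfloor$ points of largest score.*

PROOF. Since $\beta R>\delta$, property 2 gives $1\le|S|/K$.

Let $y=(o-z)/\|o-z\|$ and $\nu=(u+y)/\|u+y\|$. As $\langle u,y\rangle\ge\beta$, we have $\langle\nu,u\rangle=\langle\nu,y\rangle\ge\kappa$. Write $g=s\nu+g'$ with $g'\perp\nu$. Then $s$ is a standard Gaussian independent of $g'$. Each of the following events fails with probability at most $1/4$:

- $\langle g',u\rangle\ge-2$;
- $\langle g',y\rangle\ge-2$;
- at most $|S|/(4T)$ points $x\in S$ have $\langle g',x-z\rangle>Rt$.

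The third bound follows from Markov's inequality, since the expected number of such points is at most $|S|e^{-t^2/2}=|S|/(16T)$. So with probability at least $p_0$, all three events hold and $s\ge s_0$. Assume this from now on.

First, $\langle g,u\rangle\ge s\kappa-2\ge t$. Next, by property 2 in direction $\nu$ and the third event, at most $|S|/K+|S|/(4T)\le|S|/(2T)$ points have score greater than $s\delta+Rt$. It suffices to show that $o$ is one of them.

Property 1 gives $\|o-z\|\ge R(1-\delta/R_0^2)$. Also $R\ge R_0^2$ and $2\delta/R_0^2\le\varepsilon\kappa/2$. Hence

$$\langle g,o-z\rangle-s\delta\ \ge\ R\Big(s\kappa-2-\frac{2s\delta}{R_0^2}\Big)\ \ge\ R\big((1-\varepsilon/2)(1+\varepsilon)(t+2)-2\big)\ >\ Rt.\qquad\square$$

**Part (a).** The clouds of level $h$ have total size at most $Ln(N/T)^h$, which gives the bound on $\sum_v|S_v|$. Point sets are stored as arrays of pointers. Every center produced by repeated use of Split is a convex combination of at most $J+1$ data points. It therefore takes $O(1)$ words and can be evaluated in $O(d)$ time. The coordinate sets and Gaussian vectors take $O((L+N)d)=\tilde O(nd)$ space. Buckets are kept in sorted order, with one member serving as the key. The construction takes polynomial time by Lemma 3.

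**Independence.** The active clouds of a class, and the decisions taken at them, are determined by $q$, the hash functions, and the Gaussian vectors of strictly earlier classes. They are therefore independent of the Gaussian vectors of their own class. We expose the randomness class by class.

**Part (b).** Let $a_{j,h}$ be the expected number of active clouds of class $(j,h)$. By independence, a move selects at most $N/T$ indices in expectation. By Lemma 3,

$$a_{j,0}\le L\Lambda^j,\qquad a_{j,h+1}\le\frac NT\sum_{i\le j}a_{i,h}\Lambda^{j-i}.$$

By induction, $a_{j,h}\le L\Lambda^j\big((J+1)N/T\big)^h$. Summing over the constantly many classes gives $\tilde O(k^Jn^{\rho+O(\varepsilon)})$. Locating the buckets by binary search takes $O(Ld\log n)$ time. Each move takes $O(Nd)$ time, plus constant time per activated child.

**Part (c).** Fix an optimal point $o$. Under one hash function, $o$ collides with $q$ with probability at least $n^{-\varepsilon}$. Some two data points at distance greater than $M$ collide with probability at most $\binom n2n^{-4}\le n^{-\varepsilon}/2$. So $o$ and $q$ share a retained bucket with probability at least $n^{-\varepsilon}/2$. By the choice of $L$, except with probability $1/(100k)$, some active cloud of level 0 contains $o$. Let $v_0$ be the first such cloud.

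Suppose $v_h$ has been defined and the search follows $o$ at $v_h$. By the Claim, $v_h$ has children, so $h<H$. Condition on all randomness exposed before the class of $v_h$. By the Claim, some activated child contains $o$, except with probability $(1-p_0)^N\le1/(100kH)$. Let $v_{h+1}$ be the first such child.

There are at most $H$ such steps. Thus, except with probability $2/(100k)$, the sequence ends at an active cloud that contains $o$ and at which $o$ is not followed. A union bound over the $k$ optimal points completes the proof. □

## B. HARDNESS BELOW FACTOR 2

We adapt the standard reduction from independent set (cf. [15]) to Hamming space.

**LEMMA 11.** *Let $k$ be part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no structure with polynomial preprocessing and query time has diversity factor $\alpha<2$, for any distance factor $c$.*

PROOF. Given a graph $G=(V,E)$, use three coordinates per vertex and two per edge. Let $b_v$ and $b_e$ be the indicator vectors of these blocks. For each edge $e=uv$, take points $b_u=y_0,y_1,y_2,y_3=b_v$ on a shortest path in the cube, with $dist(y_i,y_j)=2|i-j|$. Let $P$ contain every $b_v$ and, for each edge $e$, the four points $y_i+b_e$.

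All distances in $P$ are even. The pairs at distance 2 form exactly the graph obtained from $G$ by placing four new vertices on each edge. Placing two new vertices on an edge raises the independence number by exactly one. So the independence number of this graph exceeds that of $G$ by $2|E|$.

Take $r=d$ and $k=s+2|E|$. If $G$ has an independent set of size $s$, then $D\ge4$. Otherwise $D\le2$. Any diversity factor below 2 distinguishes the two cases. □
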